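# The Value of an Additional Kernel: Mahalanobis Aggregated MMD Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mahalanobis aggregated MMD (MMMD) test combines $r$ kernel two-sample statistics by whitening them with their estimated null covariance. When the dimension $d$ grows and the bandwidths are multiples of the median distance, these statistics become perfectly correlated, so it is unclear whether a second kernel adds anything. We determine what each kernel adds. Under the null, the test becomes a smooth test built on Hermite polynomials of the interpoint distances, with an explicit limit that is in general not chi-square. Its multiplier bootstrap has a phase transition at sample size $d^r$, below which the test is strictly conservative. A simple correction of the Gram matrix removes this defect. For distributions that first differ in the $\ell$-th moment, we find the exact order of the sample size that the corrected test needs, for every $r$. The second kernel divides it by $\sqrt d$, and each further kernel, up to $\lfloor \ell/2\rfloor+1$ kernels, divides it by $d$. In particular, three kernels detect a change of kurtosis with any diverging sample size, whereas one kernel needs order $d^{3/2}$ observations. These gains do not come from a shift in the mean: the test can be consistent while its noncentrality tends to zero. No test with a convex acceptance region in the same $r$ statistics has a smaller threshold.

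## 1. Introduction

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from distributions $P$ and $Q$ on $\mathbb R^d$, put $N=m+n$, and consider testing
$$H_0:P=Q\qquad\text{versus}\qquad H_1:P\ne Q .$$
Tests based on the maximum mean discrepancy (MMD) [10] require a choice of kernel, and one way to avoid this choice is to aggregate several kernels [17]. Chatterjee and Bhattacharya [5] aggregate $r$ MMD estimates through their Mahalanobis distance. Related statistics appear in [6, 21]. The limit theory of [5] holds the dimension fixed, yet its simulations show large gains over single kernel tests when $d$ is comparable to $N$.

Single kernel tests are well understood in high dimensions. With a bandwidth of the order of the median distance, they respond mainly to the mean and to the trace of the covariance, and to first order the kernel is irrelevant [9, 16, 22]. Higher moments are expensive to detect. Yan and Zhang [20, Corollary 3] showed that if the coordinates first differ in a moment of even order $\ell$, the test has trivial power when $N=o(d^{\ell-5/2})$. The same expansions show that the $r$ estimates used by the MMMD test are asymptotically proportional to one another. Their limiting correlation matrix has rank one, so the behavior of the test is decided by terms that the single kernel theory discards.

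In this paper we ask what an additional kernel is worth in this regime.

- *Null Distribution*: We obtain the limit of the MMMD statistic. After a correction to the diagonal of the Gram matrix, the limit depends on the kernels only through their number (Section 3).
- *Calibration*: The bootstrap of [5] is asymptotically exact if $N\gg d^r$ and strictly conservative if $N\ll d^r$, with an explicit limiting size. The corrected test is exact in both regimes (Section 4).
- *Local Power*: With two kernels, the corrected test detects Gaussian changes of mean, scale and covariance at their optimal rates (Section 5).
- *Moment Alternatives*: Our main result gives the detection threshold for every number of kernels (Section 6). For the alternatives of [20] with even $\ell$, it falls from $d^{\ell-5/2}$ to $d^{\ell/2-2}$, and $\ell/2+1$ kernels suffice.
- *Other Aggregation Rules*: These thresholds are optimal among convex rules, while maximum and $L_2$ aggregation gain nothing over one kernel (Section 7).

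Several ingredients have precedents. Nearly constant kernels span polynomials, which is the flat limit of approximation theory [2, 7]. Hermite expansions of high-dimensional kernels appear in [4], and the joint normality of interpoint distances in [14]. The special role of the diagonal of a kernel matrix was identified in [8], and a diagonal correction for a single MMD variance is used in [9]. Limits mixing vertex and edge randomness go back to [12]. Song and Chen [18] obtain sensitivity to scale changes from one kernel, by jointly standardizing the two within-sample averages. General chaos approximations for high-dimensional $U$-statistics are given in [11] and, with a bootstrap for maxima, in [23]. These works do not treat the inversion of a degenerating covariance matrix of MMD estimates, which is the source of the effects found here.

## 2. Mahalanobis Aggregation in High Dimensions

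Throughout, $r$ is fixed and
$$d,N\to\infty,\qquad m/N\to\rho\in(0,1),\qquad \log N=O(\log d). \tag{2.1}$$
Thus $d$ may be arbitrarily large compared with $N$. We write $\nu=mn/N$.

### 2.1 The MMMD Test and a Diagonal Correction

For a symmetric function $\mathsf K$, not necessarily positive definite, let
$$\mathrm{MMD}^2[\mathsf K]=\frac{\sum_{i\ne j}\mathsf K(X_i,X_j)}{m(m-1)}+\frac{\sum_{i\ne j}\mathsf K(Y_i,Y_j)}{n(n-1)}-\frac{2\sum_{i,j}\mathsf K(X_i,Y_j)}{mn}.$$
Given kernels $\mathsf K_1,\dots,\mathsf K_r$, put $\mathbf x=\nu\,(\mathrm{MMD}^2[\mathsf K_a])_{a\le r}$. Let $\mathbf K_a$ be the Gram matrix of $X_1,\dots,X_m$. Let $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^\top/m$ and $\mathbf K_a^\circ=\mathbf C\mathbf K_a\mathbf C/m$. For $\mathbf z\sim\mathcal N(0,\mathbf I_m)$ independent of the data, define
$$\hat\Sigma_{ab}=2\operatorname{tr}(\mathbf K_a^\circ\mathbf K_b^\circ),\quad \mathcal E_a=\mathbf z^\top\mathbf K_a^\circ\mathbf z-\operatorname{tr}\mathbf K_a^\circ,\quad T=\mathbf x^\top\hat\Sigma^{-1}\mathbf x,\quad \hat T=\mathcal E^\top\hat\Sigma^{-1}\mathcal E. \tag{2.2}$$
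The MMMD test $\phi$ of [5] rejects when $T$ exceeds the $(1-\alpha)$-quantile of $\hat T$ given the data. Our $T$ is their $(m+n)^2T_{m,n}$.

The *corrected test* $\phi^\flat$ replaces $\mathbf K_a^\circ$ in (2.2) by its traceless part
$$\mathbf K_a^\flat=\mathbf K_a^\circ-\frac{\operatorname{tr}\mathbf K_a^\circ}{m-1}\,\mathbf C .$$
Equivalently, one overwrites the diagonal of $\mathbf K_a$ by its average off-diagonal entry before centering. The resulting quantities are denoted $\hat\Sigma^\flat,\mathcal E^\flat,T^\flat,\hat T^\flat$.

### 2.2 Assumptions

Let $\tau$ and $\sigma^2$ be the mean and variance of $\|X_1-X_2\|^2$, and set
$$\varepsilon=\sigma/\tau,\qquad t(x,y)=(\tau-\|x-y\|^2)/\sigma .$$
The kernels are $\mathsf K_a(x,y)=f_a(\|x-y\|^2/\hat\tau)$. Here $\hat\tau$ is the median squared distance in the pooled sample, or any other statistic with $\hat\tau/\tau\to1$ in probability. Let $\mathcal G$ be the span of the functions $z\mapsto f_a(1-z)-f_a(1)$, and let $c_j(g)$ be the coefficient of $z^j$ in the Taylor expansion of $g$ at $0$.

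**Assumption 2.1.** Each $f_a$ is bounded and measurable on $[0,\infty)$ and smooth near $1$. The matrix $(f_a^{(j)}(1))_{1\le a,j\le r}$ is invertible, so $\mathcal G$ has a unique basis $g_1,\dots,g_r$ with $g_k(z)=z^k+O(z^{r+1})$. Moreover, $g_r(1)\ne0$.

**Assumption 2.2.** We have $\varepsilon\asymp d^{-1/2}$, and there are $\gamma\in[0,\frac12)$ and $\gamma'\ge0$ with the following property. For any fixed number of independent $Z_i$, each with law $P$ or $Q$, all mixed moments of $(t(Z_i,Z_j))_{i<j}$ converge to those of
$$t^*_{ij}=\eta_i+\eta_j+w_{ij}. \tag{2.3}$$
Here the $\eta_i$ and $w_{ij}$ are independent centered Gaussian variables with $\operatorname{var}w_{ij}=1-2\gamma$. The variance of $\eta_i$ is $\gamma$ if $Z_i\sim P$ and $\gamma'$ if $Z_i\sim Q$.

Our main example is the independent component model of [1, 20].

**Model (M).** The distribution $P$ is the law of $\Gamma U$, where $U\in\mathbb R^d$ has independent coordinates with law $\mathsf p$. The distribution $Q$ is obtained by giving the coordinates in a set $I$ of size $b$ the law $\mathsf q$ instead. The laws $\mathsf p$ and $\mathsf q$ are fixed, with mean $0$, variance $1$ and all moments finite, and $\mathsf p$ has fourth moment greater than $1$. The matrix $A=\Gamma^\top\Gamma$ satisfies $\|A\|_{\rm op}\le C$ and $\min_iA_{ii}\ge1/C$. Passing to a subsequence, we assume that $\operatorname{var}\|X_1\|^2/\sigma^2$ and $\operatorname{var}\|Y_1\|^2/\sigma^2$ have limits $\gamma$ and $\gamma'$.

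**Lemma 2.1.**

1. *Assumption 2.1 holds for the Gaussian family $f_a(u)=e^{-\lambda_au}$ and for the Laplace family $f_a(u)=e^{-\lambda_a\sqrt u}$, for any $0<\lambda_1<\dots<\lambda_r$.*
2. *Model (M) satisfies Assumption 2.2, with $\gamma>0$.*
3. *Under Assumption 2.2 the pooled median satisfies $\hat\tau/\tau\to1$ in probability.*

This is proved in Appendix A. When $\mathsf p$ is Gaussian, $\gamma=1/4$ for every $\Gamma$.

## 3. Asymptotic Null Distribution

Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, and let $v_k=1-2\gamma^k$. For independent standard Gaussian variables $\xi_1,\xi_2,\dots$ and $\zeta_0,\zeta_1,\dots$, define
$$S_k=\frac1{\sqrt{2v_k}}\Big\{\gamma^{k/2}\sum_{i=1}^{k-1}\binom ki^{1/2}\big(\xi_i\xi_{k-i}-\mathbf 1\{2i=k\}\big)+\sqrt{2(1-(2\gamma)^k)}\;\zeta_k\Big\}. \tag{3.1}$$
Put $W_r=S_1^2+\dots+S_r^2$ and $W_0=0$. The effect of the diagonal is measured by
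$$\kappa_d=\frac{g_r(1)^2}{r!\,v_r\,m\,\varepsilon^{2r}}\asymp\frac{d^r}N .$$

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Under $H_0$,*
$$T^\flat=\sum_{k=1}^r\frac{\big(\nu\,\mathrm{MMD}^2[h_k(t)]\big)^2}{2v_k}+o_P(1)\ \xrightarrow{D}\ W_r .$$
*If $\kappa_d\to\kappa\in[0,\infty]$, then $T\xrightarrow{D}W_{r-1}+S_r^2/(1+\kappa)$.*

The proof is in Appendix C. Under the null, any two admissible families of $r$ kernels therefore give the same corrected statistic up to $o_P(1)$. When $N\ll d^r$, the original statistic behaves like the corrected one with one kernel fewer.

For Gaussian data,
$$W_2=\zeta_1^2+\tfrac1{14}\big(\xi_1^2-1+2\sqrt3\,\zeta_2\big)^2 .$$
Each MMD estimate is asymptotically normal, but their Mahalanobis distance is not asymptotically chi-square.

## 4. Calibration Using the Gaussian Multiplier Bootstrap

The next result holds whether or not $H_0$ is true. It is also proved in Appendix C.

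**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. The conditional law of $\hat T^\flat$ converges weakly in probability to the law of $W_r$. If $\kappa_d\to\kappa\in[0,\infty]$, the conditional law of $\hat T$ converges in the same sense to that of*
$$W_{r-1}+\frac{(S_r+\sqrt\kappa\,\zeta_0)^2}{1+\kappa},$$
*where the last term is read as $\zeta_0^2$ when $\kappa=\infty$.*

These limits have continuous distribution functions that are strictly increasing on $[0,\infty)$. Hence the critical values converge in probability to positive constants, and Theorem 3.1 gives the size of both tests.

**Corollary 4.1.** *Under $H_0$ and Assumptions 2.1 and 2.2, $\mathrm E\phi^\flat\to\alpha$. If $N/d^r\to\infty$, then also $\mathrm E\phi\to\alpha$. If $N/d^r\to0$, then*
$$\mathrm E\phi\to\alpha_r:=\Pr(W_{r-1}>q),\qquad\text{where }\ \Pr(W_{r-1}+\zeta_0^2>q)=\alpha .$$
*In particular, $\alpha_1=0$, and $0<\alpha_r<\alpha$ for $r\ge2$.*

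For example, $\alpha_2\approx0.014$ when $\alpha=0.05$. This agrees with a pattern reported in the supplement of [5]: kernel tests grow conservative with the dimension, but much less so when several kernels are used.

**Remark 4.1.** Our results concern the statistic as defined in (2.2). They remain true if a ridge of size $o(d^{-r})$ is added to the covariance estimate (see Appendix C). The simulations of [5] use a ridge equal to a small fixed multiple of $\min_a\hat\Sigma_{aa}$, which this condition does not cover as $d\to\infty$.

## 5. Local Asymptotic Power

Many of the simulations in [5] inflate the covariance matrix. To cover this case, let $P=\mathcal N(0,\mathbf I)$ and $Q=\mathcal N(\mu,\mathbf I+E)$, where $\|E\|_{\rm op}=O(1)$ and
$$\sqrt{\frac{\nu}{2d}}\operatorname{tr}E\to\beta_0,\qquad\frac{\nu\|\mu\|^2}{\sqrt{2d}}\to\beta_1,\qquad\frac{\nu\|E\|_F^2}{d}\to\beta_2 \tag{5.1}$$
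for finite $\beta_0,\beta_1,\beta_2$.

**Theorem 5.1.** *Under Assumption 2.1 and (5.1), the limits in Theorem 3.1 hold with $\gamma=1/4$, after $\xi_1,\zeta_1,\zeta_2$ in (3.1) are replaced by*
$$\xi_1+\beta_0,\qquad\zeta_1+\beta_1,\qquad\zeta_2+\beta_2/(2\sqrt3).$$

The proof is in Appendix D. For $r=1$ the limit involves neither $\beta_0$ nor $\beta_2$. For $\phi^\flat$ with $r\ge2$, and for $\phi$ with $r\ge3$, the limiting power tends to one as $|\beta_0|+\beta_1+\beta_2\to\infty$.

The three scalings cannot be improved. For $E=c\mathbf I$, the first is the contiguity rate $c\asymp(Nd)^{-1/2}$. The second is the minimax rate for mean shifts [16]. The third is the minimax rate in Frobenius norm when $d=O(N)$ [3].

## 6. Power Against Moment Alternatives

In this section $(P,Q)$ follows Model (M), and the kernels form a Gaussian or a Laplace family. The moments of $\mathsf p$ and $\mathsf q$ agree up to order $\ell-1$ and differ at order $\ell\ge3$. If $\ell$ is even, $b$ may be any number between $1$ and $d$. If $\ell$ is odd, we take $b=1$. Define
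$$N_r=\frac1{b^2}\times\begin{cases}d^{\ell-1/2},& r=1,\\ d^{\ell+1-r},&2\le r\le\lfloor\ell/2\rfloor+1,\\ d^{\lceil\ell/2\rceil},&\lfloor\ell/2\rfloor+1\le r<\ell,\\ d^{\ell/2},& r\ge\ell .\end{cases}$$
The smallest value of $N_r$ is first reached at $r_*=\ell/2+1$ for even $\ell$, and at $r_*=\ell$ for odd $\ell$.

A test is *consistent* if its power tends to one. It is *powerless* if its power minus its size at $(P,P)$ tends to zero. We call the case $\ell=4$, $b\ne o(d)$ *exceptional*, because it is the only one in which $\gamma'$ can differ from $\gamma$.

**Theorem 6.1.**

1. *If $N/N_r\to\infty$, then $\phi^\flat$ is consistent. If in addition $r>r_*$, then $\phi$ is consistent.*
2. *If $N/N_r\to0$, the powers of $\phi^\flat$ and $\phi$ stay bounded away from one. Outside the exceptional case, both tests are powerless.*
3. *Let $b=1$. Put $N_r'=N_r$ for $r\ne r_*$, and $N'_{r_*}=d^{(\ell+1)/2}$. Then $\phi$ is consistent if $N/N_r'\to\infty$ and powerless if $N/N_r'\to0$.*

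The proof is in Appendix E. The table gives the exponent of $d$ in $N_r$. For $b=d$, the column $r=1$ is the bound of [20].

| Alternative | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $\ell=4,\ b=d$ | 3/2 | 1 | 0 | 0 | 0 |
| $\ell=6,\ b=d$ | 7/2 | 3 | 2 | 1 | 1 |
| $\ell=8,\ b=d$ | 11/2 | 5 | 4 | 3 | 2 |
| $\ell=5,\ b=1$ | 9/2 | 4 | 3 | 3 | 5/2 |

By the first row, the test $\phi$ with the five Gaussian or five Laplace bandwidths of [5] detects a change of kurtosis whenever $N\to\infty$, however large $d$ is.

The usual measure of signal for a Mahalanobis test is the noncentrality $(\mathrm E\mathbf x)^\top\Sigma_{H_0}^{-1}(\mathrm E\mathbf x)$. Here $(\Sigma_{H_0})_{ab}=2\mathrm E[\mathsf K_a^\circ(X_1,X_2)\mathsf K_b^\circ(X_1,X_2)]$, and $\mathsf K_a^\circ$ is $\mathsf K_a$ centered under $P$ in both arguments. This quantity does not account for Theorem 6.1.

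**Proposition 6.1.** *Let $\hat\tau=\tau$ and $3\le r\le\lfloor\ell/2\rfloor+1$, and suppose $d^{\ell+1-r}\ll Nb^2\ll d^{\ell-r/2}$. Then the noncentrality tends to zero. Nevertheless $T^\flat/a_d\xrightarrow{D}\chi_1^2$ for a deterministic sequence $a_d\asymp N/N_r\to\infty$.*

The proof is in Appendix E. Informally, the mechanism for $\ell=2s$ is as follows. Put $\eta(x)=\mathrm E\,t(x,X_1)$. Whitening exposes the term $t^{s+1}$, which contains the indefinite kernel $\eta(x)\eta(y)^s+\eta(x)^s\eta(y)$. Its MMD estimate is essentially a product of two differences of sample means. The difference for $\eta^s$ carries the signal, and the difference for $\eta$ is pure noise. The product has mean zero and a very large variance, which a two-sided statistic detects. The mean does not move until the term $t^{2s}$ is reached.

## 7. Broader Scope: Other Aggregation Rules

We now ask whether a different rule could extract more from the same $r$ estimates.

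**Proposition 7.1.** *Consider the setting of Section 6 with $\hat\tau=\tau$.*

1. *Suppose $N/N_r\to0$. Let $\mathcal C_d\subset\mathbb R^r$ be deterministic Borel convex sets such that the test $\mathbf 1\{\mathbf x\notin\mathcal C_d\}$ has size at most $\alpha+o(1)$. Then its power stays bounded away from one. Outside the exceptional case it is powerless.*
2. *If $N/N_1\to0$, then under both hypotheses $\mathbf x/\varepsilon\xrightarrow{D}-\sqrt{2v_1}\,\zeta_1\,(f_a'(1))_{a\le r}$.*

The proof is in Appendix E. The sets in part 1 may depend on $P$ and $Q$, so the corrected test has the optimal threshold even among oracle convex rules. By part 2, the maximum and the $L_2$ norm of the estimates remain powerless for $N\ll N_1$, for every fixed $r$. This holds whether or not the estimates are first divided by their null standard deviations.

We do not claim lower bounds for tests that use other features of the data. Growing $r$, and odd $\ell$ with $b>1$, are not treated here.

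## References

[1] Z. Bai and H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 1996.

[2] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

[3] T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2013.

[4] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2, 2013.

[5] A. Chatterjee and B. B. Bhattacharya. Boosting the power of kernel two-sample tests. arXiv:2302.10687.

[6] A. Chatterjee and A. Ramdas. A martingale kernel two-sample test. arXiv:2510.11853.

[7] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.

[8] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

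[9] H. Gao and X. Shao. Two sample testing in high dimension via maximum mean discrepancy. *J. Mach. Learn. Res.* 24, 2023.

[10] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.* 13, 2012.

[11] K. H. Huang, X. Liu, A. B. Duncan and A. Gandy. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

[12] S. Janson and K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields* 90, 1991.

[13] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[14] J. Li. Asymptotic normality of interpoint distances for high-dimensional data with applications to the two-sample problem. *Biometrika* 105, 2018.

[15] R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 1962.

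[16] A. Ramdas, S. J. Reddi, B. Póczos, A. Singh and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655.

[17] A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24, 2023.

[18] H. Song and H. Chen. Generalized kernel two-sample tests. *Biometrika* 111, 2024.

[19] P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 1960.

[20] J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 2023. Numbering as in arXiv:2201.00073.

[21] Z. Zhou, X. Tian, L. Peng, C. Lei, A. Schrab, D. J. Sutherland and F. Liu. DUAL: learning diverse kernels for aggregated two-sample and independence testing. arXiv:2510.11140.

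[22] C. Zhu and X. Shao. Interpoint distance based two sample tests in high dimension. *Bernoulli* 27, 2021.

[23] L. Cai and Q. Hu. Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

# Supplement

Appendix A verifies the assumptions, and Appendix B proves two limit theorems for polynomial kernels. Appendix C reduces the MMMD statistic to such kernels. Appendices D and E treat the alternatives.

## A. Proof of Lemma 2.1

Part 1 is contained in the following lemma, whose other claims are needed in Appendix E.

**Lemma A.1.** *For a Gaussian or Laplace family, Assumption 2.1 holds and $c_j(g_r)>0$ for every $j\ge r$. If $r\ge4$ and $\ell\ge2$, some $g\in\mathcal G$ has $c_1(g)=g(1)=0$ and $c_\ell(g)\ne0$.*

*Proof.* For $0\le z\le1$ we have $f_a(1-z)=\sum_jc_{aj}z^j$. In the two cases,
$$j!\,c_{aj}=e^{-\lambda_a}\lambda_a^j,\qquad j!\,c_{aj}=\frac{\lambda_a}{2\sqrt\pi}\int_0^\infty x^j\,e^{-\lambda_a^2/(4x)}\,x^{-3/2}e^{-x}\,dx .$$
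Recall that $\det(e^{x_iy_j})>0$ for strictly increasing sequences $(x_i)$ and $(y_j)$ [13]. Apply this to $\lambda^j$ in the first case. In the second, apply it to $x^j$ and to $e^{-\lambda^2/(4x)}$, and use the Cauchy–Binet formula for integrals. With $\mathbf c_j=(c_{aj})_{a\le r}$, we obtain
$$\det[\mathbf c_{j_1},\dots,\mathbf c_{j_r}]>0\qquad\text{whenever }j_1<\dots<j_r .$$
This gives the invertibility in Assumption 2.1.

For $J=\{j_1<\dots<j_{r-1}\}$, the members of $\mathcal G$ whose coefficients vanish on $J$ are therefore the multiples of
$$g_J(z)=\sum_{j\ge1}\det[\mathbf c_{j_1},\dots,\mathbf c_{j_{r-1}},\mathbf c_j]\,z^j .$$
For $j\notin J$ the coefficient has sign $(-1)^{\#\{i:\,j_i>j\}}$. Taking $J=\{1,\dots,r-1\}$ shows that $c_j(g_r)>0$ for $j\ge r$, and hence $g_r(1)>0$.

For the last claim it suffices to take $r=4$. The space $\{g:c_1(g)=g(1)=0\}$ has dimension at least two, so it contains a nonzero $g$ with $c_{\ell+1}(g)=0$. If also $c_\ell(g)=0$, then $g$ is a multiple of $g_{\{1,\ell,\ell+1\}}$, whose nonzero coefficients are all positive. This contradicts $g(1)=0$. ∎

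*Part 2.* We have $\operatorname{var}\|X_1\|^2\asymp d$, $\operatorname{tr}A^2\asymp d$ and $\sigma^2=2\operatorname{var}\|X_1\|^2+4\operatorname{tr}A^2$. Hence $\varepsilon\asymp d^{-1/2}$ and $0<\gamma<1/2$. The variables $\|Z_i\|^2$ and $Z_i^\top Z_j$, $i<j$, are uncorrelated, so the covariances of the $t(Z_i,Z_j)$ converge to those of (2.3).

A fixed linear combination of the $t(Z_i,Z_j)$ equals $u^\top Mu-\operatorname{tr}M$, where $u$ stacks the latent vectors, $\|M\|_F=O(1)$ and $\|M\|_{\rm op}=O(d^{-1/2})$. Whittle's inequalities [19] state that
$$\|u^\top Mu-\operatorname{tr}M\|_{L^p}\le C_p\|M\|_F,\qquad\|v^\top u\|_{L^p}\le C_p\|v\|. \tag{A.1}$$
All moments are thus bounded, and it remains to prove asymptotic normality.

Let $M_<$ be the strictly lower triangular part of $M$. The form is the sum of the martingale differences $M_{ii}(u_i^2-1)+2u_i(M_<u)_i$. Their fourth moments sum to $O(\|M\|_{\rm op}^2\|M\|_F^2)=o(1)$. Their conditional variances sum to a constant plus
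$$4\sum_iM_{ii}\,\mathrm E[u_i^3]\,(M_<u)_i+4\|M_<u\|^2,$$
and this has variance $O(\|M_<\|_{\rm op}^2)$. Splitting the triangle dyadically into rectangular blocks gives $\|M_<\|_{\rm op}=O(\|M\|_{\rm op}\log d)=o(1)$. The martingale central limit theorem applies.

*Part 3.* Since $\|x-y\|^2/\tau=1-\varepsilon t(x,y)$, the expected fraction of pooled pairs for which this ratio is not within $\delta$ of $1$ is $O(\varepsilon^2/\delta^2)$. Markov's inequality finishes the proof. ∎

## B. Limit Theorems for Polynomial Kernels

Assumption 2.2 is in force. Let $Z_1,\dots,Z_N$ be the pooled sample. Put $\pi_i=\sqrt\nu/m$ on the first sample and $\pi_i=-\sqrt\nu/n$ on the second, so that $\sum_i\pi_i^2=1$. Then
$$\nu\,\mathrm{MMD}^2[\mathsf K]=\sum_{i\ne j}\pi_{ij}\mathsf K(Z_i,Z_j),\qquad\pi_{ij}=\pi_i\pi_j\,(1+O(1/N)).$$
Write $\mathbb G(f)=\sum_i\pi_i\{f(Z_i)-\mathrm Ef(Z_i)\}$ and $\eta(x)=\mathrm E\,t(x,X_1)$. For a polynomial $F$, define
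$$\omega_F(x)=\int F(t(x,y))\,d(P-Q)(y),\qquad\Delta_F=\int\omega_F\,d(P-Q).$$
The Hoeffding decomposition reads
$$\nu\,\mathrm{MMD}^2[F(t)]=D(F)+2\sqrt\nu\,\mathbb G(\omega_F)+\nu\Delta_F. \tag{B.1}$$
Here $D(F)=\sum_{i\ne j}\pi_{ij}(1-\mathrm E_i)(1-\mathrm E_j)F(t(Z_i,Z_j))$, and $\mathrm E_i$ integrates out $Z_i$.

Let $\bar F(x)=\mathrm EF(x+w_{12})$. The generating function of the Hermite polynomials gives
$$\bar h_k(\sqrt\gamma\,x+\sqrt\gamma\,y)=\gamma^{k/2}\sum_{i=0}^k\binom ki^{1/2}h_i(x)h_{k-i}(y). \tag{B.2}$$

**Lemma B.1.** *For each fixed $L$, the vector $(D(h_k))_{1\le k\le L}$ converges in distribution to a vector with an everywhere positive density. If $\gamma'=\gamma$, the limit is $(\sqrt{2v_k}\,S_k)_{k\le L}$. If also $\gamma>0$, the convergence holds jointly with $\mathbb G(h_i(\eta/\sqrt\gamma))\to\xi_i$, $1\le i\le L$.*

*Proof.* Let $V=D(F)+\mathbb G(\tilde F(\eta))$ for polynomials $F$ and $\tilde F$. Let $V^*$ be its analogue for the array (2.3), where centering is by conditional expectations given $\eta_i$ and given $\eta_j$.

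Expand $\mathrm EV^p$, and consider the terms with $p_2$ factors from $D$ and $p_1$ factors from $\mathbb G$. Such a term vanishes if some index occurs exactly once. Each remaining term has weight $O(N^{-p_2-p_1/2})$ and at most $p_2+p_1/2$ distinct indices. The total absolute weight is therefore $O(1)$.

Represent conditional expectations by independent copies. Each expectation in the expansion is then one of finitely many fixed linear combinations of mixed moments of $t$. By Assumption 2.2,
$$\mathrm EV^p-\mathrm E(V^*)^p\to0,\qquad\mathrm E(V^*)^p=O(1). \tag{B.3}$$

Now split $F(t_{ij}^*)=\bar F(\eta_i+\eta_j)+R_{ij}$. Given the $\eta_i$, the variables $R_{ij}$, $i<j$, are independent and centered. By the law of large numbers for $U$-statistics, the conditional variance of $\sum_{i\ne j}\pi_{ij}R_{ij}$ converges to a constant $\varsigma^2(F)$. This constant is positive for nonconstant $F$, because $1-2\gamma>0$. The conditional fourth moments of the summands add up to $O_P(N^{-2})$. Hence this sum converges to $\mathcal N(0,\varsigma^2(F))$, asymptotically independently of the $\eta_i$.

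The kernel $\bar F(\eta_i+\eta_j)$ is a finite sum of products $\eta_i^k\eta_j^l$. After centering, each product contributes
$$\mathbb G(\eta^k)\,\mathbb G(\eta^l)-\sum_i\pi_i^2\operatorname{cov}(\eta_i^k,\eta_i^l)+o_P(1),$$
to which the ordinary central limit theorem applies.

Thus $V^*$ converges to a quadratic polynomial in Gaussian variables, whose law is determined by its moments. By (B.3), $V$ has the same limit, and the Cramér–Wold device gives joint convergence. The independent nondegenerate Gaussian summand gives the positive density. If $\gamma'=\gamma$ and $F=\sum_{k\ge1}F_kh_k$, then (B.2) yields $\varsigma^2(F)=2\sum_kF_k^2(1-(2\gamma)^k)$ and identifies the limit as in (3.1). ∎

For a kernel $\mathsf K$ with constant diagonal value $K_0$, let $\mathbf G$ be the matrix $\mathbf K/m$ with its diagonal set to zero. Let $\bar K$ be the average off-diagonal entry of $\mathbf K$. Direct computation gives
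$$\mathbf K^\flat=\mathbf C\mathbf G\mathbf C+\frac{\bar K}m\mathbf C,\qquad\mathbf K^\circ=\mathbf K^\flat+\frac{K_0-\bar K}m\mathbf C. \tag{B.4}$$
Also $\|\mathbf K^\flat\|_F\le\|\mathbf G\|_F$, since $\mathbf K^\flat$ is an orthogonal projection of $\mathbf G$. Put $\hat\zeta_0=(\mathbf z^\top\mathbf C\mathbf z-(m-1))/\sqrt{2(m-1)}$.

**Lemma B.2.** *For the kernels $h_k(t)/\sqrt{2v_k}$, $1\le k\le r$, we have $\hat\Sigma^\flat\to\mathbf I_r$ in probability. The conditional law of $(\mathcal E^\flat,\hat\zeta_0)$ converges weakly in probability to that of $(S_1,\dots,S_r,\zeta_0)$.*

*Proof.* Take $\mathsf K=F(t)$ with $F=\sum_{k=1}^rF_kh_k$. Let $\mathcal F$ be the operator on $L^2(\mathcal N(0,1))$ with kernel $\bar F(\sqrt\gamma\,x+\sqrt\gamma\,y)$.

The quantities $\operatorname{tr}\mathbf G^p$ and $\mathbf 1^\top\mathbf G^p\mathbf 1/m$ are averages over cycles and paths of indices. The summands are bounded in $L^2$ and are independent for disjoint index sets, so these averages have variance $O(1/m)$. Tuples with a repeated index contribute $O(1/m)$ to the mean. For distinct indices each $w_{ij}$ occurs only once, except in a cycle of length two. Assumption 2.2 therefore gives, in probability,
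$$\mathbf 1^\top\mathbf G^p\mathbf 1/m\to\langle1,\mathcal F^p1\rangle\ \ (p\ge1),\qquad\operatorname{tr}\mathbf G^p\to\operatorname{tr}\mathcal F^p+\tfrac12\varsigma^2(F)\mathbf 1\{p=2\}\ \ (p\ge2),$$
where $\varsigma^2(F)=2\sum_kF_k^2(1-(2\gamma)^k)$.

Let $\Pi$ be the projection orthogonal to the constants. Expand $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^\top/m$, and note that $\|\bar K\mathbf C/m\|_F=o_P(1)$. We get
$$\operatorname{tr}(\mathbf K^\flat)^p\to\operatorname{tr}(\Pi\mathcal F\Pi)^p+\tfrac12\varsigma^2(F)\mathbf 1\{p=2\},\qquad p\ge2 .$$
The $p$-th conditional cumulant of $\mathbf z^\top\mathbf K^\flat\mathbf z$ is $2^{p-1}(p-1)!\operatorname{tr}(\mathbf K^\flat)^p$. By (B.2), it converges to the $p$-th cumulant of $\sum_kF_k\sqrt{2v_k}\,S_k$. For $p=2$ the limit is $2\sum_kv_kF_k^2$, which proves the first claim by polarization.

Now add $c\,\mathbf C/\sqrt{2(m-1)}$ to $\mathbf K^\flat$. This adds $c^2$ to the second cumulant, because $\operatorname{tr}(\mathbf K^\flat\mathbf C)=0$. It changes the higher cumulants by $o_P(1)$, because the added matrix has bounded Frobenius norm and vanishing operator norm. The method of moments, applied along almost surely convergent subsequences, completes the proof. ∎

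## C. Proofs of Theorem 3.1 and Theorem 4.1

The four statistics $T,T^\flat,\hat T,\hat T^\flat$ are unchanged if we add constants to the kernels or replace them by invertible linear combinations. The coefficients may depend on the data.

**Step 1: a polynomial basis.** With probability tending to one, the span of the functions $f_a((1-z)\tau/\hat\tau)-f_a(\tau/\hat\tau)$ has a basis $\hat g_k(z)=z^k+O(z^{r+1})$. By continuity in $\tau/\hat\tau$, the Taylor coefficients of $\hat g_k$ and its value at $1$ converge in probability to those of $g_k$. We replace the kernels by
$$\psi_k=\varepsilon^{-k}\hat g_k(\varepsilon t),\qquad1\le k\le r .$$
Use Taylor's theorem near $z=0$ and the boundedness of the $f_a$ elsewhere. For each $L\ge k$, with probability tending to one and uniformly in $(x,y)$,
$$\psi_k=\sum_{j=k}^L\hat c_j\,\varepsilon^{j-k}t^j+O(\varepsilon^{L+1-k}|t|^{L+1}),\qquad\hat c_k=1,\quad\hat c_j=c_j(g_k)+o_P(1). \tag{C.1}$$
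We have $\sum_{i\ne j}|\pi_{ij}|=4\nu$, and by (2.1) we can fix $L$ with $N\varepsilon^{L+1-r}\to0$. Hence
$$y_k:=\nu\,\mathrm{MMD}^2[\psi_k]=\sum_{j=k}^L\hat c_j\,\varepsilon^{j-k}M_j+o_P(1),\qquad M_j:=\nu\,\mathrm{MMD}^2[t^j]. \tag{C.2}$$

**Step 2: the diagonal.** By (B.4), in this basis $\hat\Sigma=\hat\Sigma^\flat+\mathbf u\mathbf u^\top$ and $\mathcal E=\mathcal E^\flat+\hat\zeta_0\mathbf u$, where
$$u_k=\frac{\sqrt{2(m-1)}}m\big(\varepsilon^{-k}\hat g_k(1)-\bar\psi_k\big)=\sqrt{2/m}\;\varepsilon^{-k}\big(g_k(1)+o_P(1)\big).$$
Here $\bar\psi_k=O_P(1)$ is the off-diagonal average.

Put $\tilde\psi_r=\psi_r$ and $\tilde\psi_k=\psi_k-(u_k/u_r)\psi_r$ for $k<r$. In this second basis the vector $\mathbf u$ becomes $u_r\mathbf e_r$. Formulas (C.1) and (C.2) hold for $\tilde\psi_k$ and $\tilde y_k=\nu\,\mathrm{MMD}^2[\tilde\psi_k]$, with $g_k$ replaced for $k<r$ by
$$\tilde g_k=g_k-\frac{g_k(1)}{g_r(1)}\,g_r .$$

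**Step 3: whitening.** By (C.1) with $L=k$ and the bound $\|\mathbf K^\flat\|_F\le\|\mathbf G\|_F$, the matrices $\mathbf K^\flat$ of $\psi_k$, $\tilde\psi_k$ and $t^k$ differ by $O_P(\varepsilon)$ in Frobenius norm.

Let $\mathbf H$ be the lower triangular matrix with $\sum_jH_{kj}t^j=h_k(t)/\sqrt{2v_k}$ up to an additive constant. By Lemma B.2, in either basis $\mathbf H\hat\Sigma^\flat\mathbf H^\top=\mathbf I+o_P(1)$, and $(\mathbf H\mathcal E^\flat,\hat\zeta_0)$ has the conditional limit $(S_1,\dots,S_r,\zeta_0)$. Moreover, $\mathbf H\mathbf e_r=H_{rr}\mathbf e_r$ and $H_{rr}^2u_r^2=\kappa_d(1+o_P(1))$.

Write $\|\mathbf v\|_\kappa^2=v_1^2+\dots+v_{r-1}^2+v_r^2/(1+\kappa)$ for $\mathbf v\in\mathbb R^r$. Both covariance estimates are invertible with probability tending to one, and
$$T^\flat=(1+o_P(1))\,\|\mathbf H\mathbf y\|^2,\qquad T=(1+o_P(1))\,\|\mathbf H\tilde{\mathbf y}\|_{\kappa_d}^2, \tag{C.3}$$
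$$\hat T^\flat=(1+o_P(1))\,\|\mathbf H\mathcal E^\flat\|^2,\qquad\hat T=(1+o_P(1))\,\|\mathbf H\mathcal E^\flat+H_{rr}u_r\hat\zeta_0\mathbf e_r\|^2_{\kappa_d}. \tag{C.4}$$
Nothing so far uses $H_0$, and Theorem 4.1 follows from (C.4).

Under $H_0$, (B.1) gives $M_j=D(t^j)=O_P(1)$. So $y_k$ and $\tilde y_k$ both equal $M_k+o_P(1)$, and Theorem 3.1 follows from (C.3) and Lemma B.1. ∎

Both changes of basis have norm $O_P(\varepsilon^{-r})$. A ridge of size $o(d^{-r})$ therefore adds $o_P(1)$ to the transformed covariance and leaves (C.3) and (C.4) intact. This justifies Remark 4.1.

## D. Proof of Theorem 5.1

Here $\tau=2d$ and $\sigma^2=8d$. Write each observation from $Q$ as $\mu+(\mathbf I+E)^{1/2}U$ with $U\sim P$. Replacing it by $U$ changes $t$ by a quadratic polynomial in Gaussian variables. This polynomial has mean $O((|\operatorname{tr}E|+\|\mu\|^2)/\sigma)$ and standard deviation $O((\|E\|_F+\|\mu\|)/\sigma)$, so it tends to zero in every $L^p$. Hence Assumption 2.2 holds with $\gamma=\gamma'=1/4$.

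We use two facts. First, if $Z\sim\mathcal N(\theta,V)$, the $p$-th cumulant of $\|Z\|^2$ is
$$2^{p-1}(p-1)!\,\big(\operatorname{tr}V^p+p\,\theta^\top V^{p-1}\theta\big). \tag{D.1}$$
Second, $\mathrm EF(t)$ is a polynomial in the cumulants of $t$, and its derivative in the $p$-th cumulant is $\mathrm EF^{(p)}(t)/p!$.

*The linear term.* Compare the conditional cumulants of $t(x,X_1)$ and $t(x,Y_1)$, for an independent $x$ with law $P$ or $Q$. By (D.1) they are bounded in every $L^q$. The first cumulants differ by
$$(\operatorname{tr}E+\|\mu\|^2-2\mu^\top x)/\sigma=\nu^{-1/2}\big(\beta_0/2+o_{L^q}(1)\big).$$
For $p\ge2$, the difference has $L^q$ norm
$$O\big(\sigma^{-p}(|\operatorname{tr}E|+\|E\|_F+\|E\|_F^2+\|\mu\|+\|\mu\|^2)\big)=o(\nu^{-1/2}).$$
Therefore $\sqrt\nu\,\omega_F(x)=\frac{\beta_0}2\,\mathrm EF'(t(x,X_1))+o_{L^2}(1)$.

Next, $h_k'=\sqrt k\,h_{k-1}$. Also $\mathrm Eh_j(t(x,X_1))-\gamma^{j/2}h_j(\eta(x)/\sqrt\gamma)\to0$ in $L^2$. Indeed, its second moment is a combination of mixed moments of $t$ that vanishes for (2.3). Since $\sqrt\gamma=1/2$, we get for $k\ge2$
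$$2\sqrt\nu\,\mathbb G(\omega_{h_k})\xrightarrow{D}2\beta_0\sqrt k\,\gamma^{k/2}\xi_{k-1}, \tag{D.2}$$
jointly with the convergence in Lemma B.1. For $k=1$ the limit is zero.

*The mean.* Consider a pair containing $i\in\{0,1,2\}$ observations from $Q$. Its difference is $\mathcal N(\pm\mathbf 1\{i=1\}\mu,\,2\mathbf I+iE)$. By (D.1), the cumulant vector of $t$ differs from its value at $i=0$ by
$$i\,\mathbf d+\Big(-\mathbf 1\{i=1\}\frac{\|\mu\|^2}\sigma,\ \frac{i^2\|E\|_F^2}{4d},\ 0,\dots\Big)+o(1/\nu).$$
Here $\mathbf d$ does not depend on $i$. Its first entry is $-\operatorname{tr}E/\sigma$, and its other entries are $o(\nu^{-1/2})$. The quantity $\Delta_F$ is the second difference of $\mathrm EF(t)$ in $i$. A second-order Taylor expansion gives, with $G\sim\mathcal N(0,1)$,
$$\nu\Delta_F\to\beta_1\mathrm EF'(G)+\tfrac14(\beta_0^2+\beta_2)\,\mathrm EF''(G). \tag{D.3}$$
For $F=h_k$ this limit is $\beta_1$ if $k=1$, $\sqrt2(\beta_0^2+\beta_2)/4$ if $k=2$, and zero otherwise.

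Adding (D.2) and (D.3) to $\sqrt{2v_k}\,S_k$ has exactly the effect of the three substitutions in the theorem. In particular every $M_j$ is $O_P(1)$, and (C.2) and (C.3) complete the proof. ∎

## E. Proofs from Sections 6 and 7

Put $s=\lceil\ell/2\rceil$ and $j_*=\lfloor\ell/2\rfloor+1$, so that $s+j_*=\ell+1$ and $j_*<\ell$. Write $D_j,\omega_j,\Delta_j$ for the terms of (B.1) with $F(t)=t^j$.

### E.1 The Two Signals

The variance of $M_j$ first responds to the alternative through $\omega_j$ at degree $j_*$, and its mean at degree $\ell$.

**Lemma E.1.**

1. *For $j<j_*$, the function $\omega_j$ is constant. For every $j$, $\|\omega_j\|_{L^4}=O(b\,d^{-s/2})$ under $P$ and under $Q$. Moreover, $\operatorname{var}_P\omega_{j_*}\asymp b^2d^{-s}$.*
2. *For $j<\ell$, $\Delta_j=0$. For every $j$, $\Delta_j=O(b^2d^{-\ell/2})$. Moreover, $\Delta_\ell\asymp b^2d^{-\ell/2}$.*

*Proof.* We work in the latent coordinates, where $t(u,v)=(\tau-(u-v)^\top A(u-v))/\sigma$. Let $\delta=\int y^\ell\,d(\mathsf p-\mathsf q)\ne0$. Changing one coordinate at a time gives $P-Q=\sum_{i\in I}\mu_i$. Here $\mu_i$ is a product measure whose $i$-th factor is $\mathsf p-\mathsf q$ and whose other factors are $\mathsf p$ or $\mathsf q$.

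Write $v=v^{(i)}+y\,e_i$, where $v^{(i)}$ has $i$-th coordinate zero. Then
$$t(u,v)=t_i+\sigma^{-1}(2L_iy-A_{ii}y^2),\qquad t_i=t(u,v^{(i)}),\quad L_i=(A(u-v^{(i)}))_i .$$
By (A.1), $t_i$ and $L_i$ are bounded in every $L^p$, uniformly in $i$. In the binomial expansion of $t^j$, the term with the factor $\sigma^{-k}$ has degree $2k$ in $y$. It integrates to zero against $\mathsf p-\mathsf q$ unless $k\ge s$. This proves the $L^4$ bound, and shows that $\omega_j=0$ for $j<s$.

If $\ell$ is odd, then $j_*=s$, $I=\{i\}$, and
$$\omega_s(u)=\text{constant}+2s\,\delta\,\sigma^{-s}(-A_{ii})^{s-1}(Au)_i .$$
Its variance has order $d^{-s}$, since $(A^2)_{ii}\asymp1$.

If $\ell$ is even, then $j_*=s+1$, and the term $k=s$ integrates in $y$ to $\binom js\,t_i^{j-s}\,\delta\,(-A_{ii}/\sigma)^s$. So $\omega_s$ is constant. Since $\mathrm E[t_i\mid u]=\eta(u)+A_{ii}/\sigma$,
$$\omega_{s+1}(u)=(s+1)\,\delta\,\eta(u)\sum_{i\in I}(-A_{ii}/\sigma)^s+O_{L^2}(b\,\sigma^{-s-1}).$$
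Part 1 follows because $\operatorname{var}_P\eta\to\gamma>0$.

For part 2, integrate against $\mu_i\otimes\mu_{i'}$, and isolate $x=u_i$ and $y=v_{i'}$. Then
$$t=t_{ii'}-\sigma^{-1}\big(A_{ii}x^2+A_{i'i'}y^2-2A_{ii'}xy+L'x+L''y\big),$$
where $t_{ii'},L',L''$ do not involve $x,y$ and are uniformly bounded in every $L^p$. The term of $t^j$ with the factor $\sigma^{-k}$ has total degree $2k$ in $(x,y)$, so it integrates to zero unless $k\ge\ell$. This proves the first two claims.

For $j=\ell$ only the monomial $x^\ell y^\ell$ survives. Hence (compare [20, Lemma 2])
$$\Delta_\ell=\frac{\delta^2}{\sigma^\ell}\sum_{i,i'\in I}\ \sum_{0\le k\le\ell/2}\frac{\ell!}{k!\,k!\,(\ell-2k)!}\,(A_{ii}A_{i'i'})^k(2A_{ii'})^{\ell-2k}.$$
All terms are nonnegative when $\ell$ is even or $b=1$. Those with $k=\lfloor\ell/2\rfloor$ are bounded below by a positive constant. ∎

Let $\theta_1$ be the standard deviation of $2\sqrt\nu\,\mathbb G(\omega_{j_*})$, and let $\Xi$ be this variable divided by $\theta_1$. By Lemma E.1 and Lyapunov's theorem, $\Xi\xrightarrow{D}\mathcal N(0,1)$. Put $\theta_2=\nu\Delta_\ell$ and
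$$\Lambda_k=\theta_1\,\varepsilon^{(j_*-k)_+},\qquad B_k=\theta_2\,\varepsilon^{(\ell-k)_+}.$$
We have $\theta_1^2\asymp Nb^2d^{-s}$ and $\theta_2\asymp Nb^2d^{-\ell/2}$. Comparing exponents gives
$$\max(\Lambda_k^2,B_k)\asymp N/N_k\ \text{ for all }k,\qquad B_k/\Lambda_k\asymp(N/N_2)^{1/2}\ \text{ for }k\le j_*. \tag{E.1}$$

Let $(y,g)$ denote either $(y_k,g_k)$ or, for $k<r$, $(\tilde y_k,\tilde g_k)$. Substitute (B.1) into (C.2), taking $L\ge\ell$. By Lemmas B.1 and E.1,
$$y=D_k+\Lambda_kR_1+B_kR_2+o_P(1),\qquad D_k,R_1,R_2=O_P(1). \tag{E.2}$$
Furthermore, $R_1=c_{j_*}(g)\,\Xi+o_P(1)$ if $k\le j_*$, and $R_2=c_\ell(g)+o_P(1)$ if $k\le\ell$.

It follows that $|y|/(\Lambda_k+B_k)$ is bounded away from zero in probability in each of the following cases.

- **(V)** $k\le j_*$, $c_{j_*}(g)\ne0$, $\Lambda_k\to\infty$ and $B_k=O(\Lambda_k)$. Here $y/\Lambda_k$ is asymptotically a nondegenerate normal variable plus a bounded deterministic shift.
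- **(B)** $k\le\ell$, $c_\ell(g)\ne0$ and $B_k/(1+\Lambda_k)\to\infty$. Here $y/B_k\to c_\ell(g)$ in probability.

### E.2 Proof of Theorem 6.1

We may pass to subsequences, so assume that $\kappa_d$ and $N/N_2$ converge in $[0,\infty]$. We use three observations.

- The critical values are at most $r/\alpha$, since $\hat T$ and $\hat T^\flat$ have conditional mean $r$. So a test is consistent if its statistic diverges in probability.
- Neither statistic decreases when kernels are added, because $T=\sup_w(w^\top\mathbf x)^2/(w^\top\hat\Sigma w)$, and likewise for $T^\flat$.
- Since $\mathbf H$ is fixed, invertible and lower triangular, (C.3) shows that $T^\flat$ and $T$ have the same orders as $\|\mathbf y\|^2$ and $\|\tilde{\mathbf y}\|^2_{\kappa_d}$.

*Part 1, corrected test.* By monotonicity it suffices to treat $r\le j_*$ and $r=\ell$. Use $(y_r,g_r)$, whose coefficients of order at least $r$ are positive by Lemma A.1. For $r\le j_*$, (E.1) gives (V) if $N/N_2$ is bounded and (B) otherwise. For $r=\ell$, we have $B_\ell\to\infty$ and $\Lambda_\ell^2=O(B_\ell)$, which gives (B).

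*Part 1, original test.* It suffices to take $r=r_*+1\ge4$ and find $k<r$ for which $|\tilde y_k|$ diverges.

If $\ell$ is odd, take $k=\ell$. Then $c_\ell(\tilde g_\ell)=1$ and (B) holds.

If $\ell$ is even and $N/N_2$ is bounded, take $k=j_*$. Then $c_{j_*}(\tilde g_{j_*})=1$ and (V) holds.

Finally, let $\ell$ be even and $N/N_2\to\infty$. The functions $\tilde g_2,\dots,\tilde g_{r-1}$ span $\{g\in\mathcal G:c_1(g)=g(1)=0\}$. By Lemma A.1, $c_\ell(\tilde g_k)\ne0$ for some $2\le k\le r-1=j_*$. For this $k$ we have $B_k\ge B_2\asymp N/N_2$, and (E.1) gives (B).

*Part 2.* By (E.1) and (E.2), both $\mathbf y$ and $\tilde{\mathbf y}$ equal $(D_k)_{k\le r}+o_P(1)$. By Lemma B.1, this vector has a limit with a positive density. The critical values converge to positive constants, so by (C.3) the acceptance probabilities are bounded away from zero.

The difference $\operatorname{var}\|X_1\|^2-\operatorname{var}\|Y_1\|^2$ is $O(b)$, and it is zero if $\ell\ge5$. Thus $\gamma'=\gamma$ outside the exceptional case. The statistics and the critical values then have the same limits as under $H_0$, so both tests are powerless.

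*Part 3.* The case $r>r_*$, and powerlessness for $r<r_*$, follow from parts 1 and 2.

If $r\le s$, then $N_r\ge d^r$. So $N/N_r\to\infty$ forces $\kappa_d\to0$, and the divergence of $|y_r|$ shown in part 1 makes $T$ diverge. The range $s<r<r_*$ occurs only for odd $\ell$. There $N_r=N_s$, and monotonicity applies.

Now let $r=r_*$ and $N\gg d^{(\ell+1)/2}$. For odd $\ell$ this means $N\gg N_s$, and monotonicity applies again. For even $\ell$ we have $r=s+1$, and (V) or (B) holds for $y_r$. Then $T$ diverges, because
$$\Lambda_r^2/(1+\kappa_d)\asymp Nd^{-s}\min(1,Nd^{-s-1})\to\infty .$$

Finally, let $r=r_*$ and $N\ll d^{(\ell+1)/2}$. Then $N/N_{r-1}\to0$, so $\tilde y_k=D_k+o_P(1)$ for $k<r$. For the last coordinate,
$$\Lambda_r^2/\kappa_d\asymp N^2d^{-s-r}\le N^2d^{-\ell-1}\to0,\qquad B_r^2/\kappa_d\asymp N^3d^{-2\ell}\to0,$$
where the second limit uses $\ell\ge3$. By (E.2) and (C.3), $T$ has the same limit as under $H_0$. ∎

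### E.3 Proof of Proposition 6.1

In the stated range, $B_r\to0$ and $\Lambda_r^2\asymp N/N_r\to\infty$. The noncentrality is invariant under the change to the basis $(\psi_k)$, which is now deterministic. In this basis $\mathbf H\Sigma_{H_0}\mathbf H^\top\to\mathbf I$, by (C.1), Assumption 2.2 and (B.2). By (C.1) and Lemma E.1, $\mathrm Ey_k=O(B_k)+o(1)\to0$. Hence the noncentrality tends to zero.

On the other hand, (E.2) gives $\mathbf y/\Lambda_r=c_{j_*}(g_r)\,\Xi\,\mathbf e_r+o_P(1)$. By (C.3), the second claim holds with $a_d=H_{rr}^2\,c_{j_*}(g_r)^2\Lambda_r^2$. ∎

### E.4 Proof of Proposition 7.1

Since $\hat\tau=\tau$, the vector $\mathbf y$ is a deterministic invertible linear image of $\mathbf x$. So the acceptance region is also convex in $\mathbf y$. By the proof of Theorem 6.1, part 2, the laws of $\mathbf y$ under $H_0$ and $H_1$ converge to laws $\mathcal L_0$ and $\mathcal L_1$ with positive densities. These two laws coincide outside the exceptional case.

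Weak convergence on $\mathbb R^r$ to an absolutely continuous law is uniform over Borel convex sets [15]. This proves powerlessness when $\mathcal L_0=\mathcal L_1$. In general $\mathcal L_0$ is absolutely continuous with respect to $\mathcal L_1$. So sets of $\mathcal L_0$-measure at least $(1-\alpha)/2$ have $\mathcal L_1$-measure bounded below, which completes part 1.

For part 2, apply (E.2) with $r=1$ to each kernel separately. This gives $x_a/\varepsilon=-f_a'(1)D_1+o_P(1)$, and the same expansion holds under $H_0$ by (C.2). For $F(t)=t$, the proof of Lemma B.1 has $R_{ij}=w_{ij}$, and the centered contribution of $\bar F$ is zero. Hence $D_1\xrightarrow{D}\sqrt{2v_1}\,\zeta_1$ whatever the value of $\gamma'$. ∎
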